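# Memory versus Superlinear Convergence in Subspace Methods for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A subspace method takes each step in the span of the current objective and constraint gradients and of at most $r$ retained vectors. We study how its local rate depends on $r$. Each iteration makes one first-order evaluation, and the error may not rebound by more than a constant factor. Let $d=n-m$, where $n$ and $m$ count the variables and the equality constraints. If $j(r+1)<d$, then every such method, even a randomized one, fails to converge $j$-step superlinearly on some strongly convex $C^2$ problem with linear constraints. Conversely, for $j\geqslant3$, a randomized method with $r=\lceil d/(j-2)\rceil+5$ converges locally $j$-step superlinearly at every nondegenerate solution of a $C^2$ problem whose reduced Hessian has simple eigenvalues. With about twice as many steps, it needs only $O(n(r+m))$ storage in total. For Lipschitz continuous Hessians, $d\geqslant13$ and $6\leqslant r\leqslant d$, the best R-order at nondegenerate solutions is $1+\Theta((\ln r)/d)$. Arithmetic is assumed to be exact.

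**Keywords** Constrained optimization · Subspace methods · Limited memory · Superlinear convergence · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C53 · 90C60

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

$$\text{subject to}\quad h_i(x)=0,\quad i=1,\cdots,m, \tag{1.2}$$

with $0\leqslant m<n$. We write

$$c=(h_1,\cdots,h_m)^T,\qquad A=(\nabla h_1,\cdots,\nabla h_m),\qquad g=\nabla f,\qquad d=n-m.$$

Norms are Euclidean or spectral. A Kuhn–Tucker point $x^*$ is *nondegenerate* if $A(x^*)$ has full column rank and the reduced Hessian of the Lagrangian is positive definite.

Extending work of Wang and Yuan [21], Grapiglia, Yuan and Yuan [11] showed that the quasi-Newton trial steps of the Powell–Yuan algorithm [18] lie in the span of all gradients computed so far. This saves work while the span is small. However, the span can gain $m+1$ dimensions per iteration, and [11] leaves the control of its size to future research. Truncation rules exist for related methods [9, 10, 12]. We ask what the best possible rule can achieve.

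**Definition 1.1** A *subspace method with memory $r$* starts from a point $x_1$ and a subspace $S_1$ of dimension at most $r$. At iteration $k$ it evaluates $f,g,c,A$ at $x_k$, forms

$$G_k=S_k+\operatorname{span}\{g(x_k),\nabla h_1(x_k),\cdots,\nabla h_m(x_k)\}, \tag{1.3}$$

and chooses

$$x_{k+1}\in x_k+G_k,\qquad S_{k+1}\subset G_k,\qquad \dim S_{k+1}\leqslant r. \tag{1.4}$$

All choices, including $S_1$, are Borel functions of $x_1$, a random seed and the evaluations made so far.

Only the subspaces are restricted. The method may consult its whole history when it chooses a step or discards a direction. Every evaluation point counts as an iterate, and returning from a rejected trial point costs one vector. Conjugate gradient methods, L-BFGS with a scalar initial matrix, and any truncation of the subspaces of [11] fit the definition.

Let $e_k=\|x_k-x^*\|$. We call the convergence *steady* if

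$$e_k\to0\qquad\text{and}\qquad \sup_{l\geqslant k}e_l=O(e_k). \tag{1.5}$$

Q-linear convergence is steady. So is convergence that eventually decreases a merit function whose excess over its minimum is comparable to $e_k^2$. We call the convergence *$j$-step superlinear* if it is steady and $e_{k+j}=o(e_k)$. For $j=1$ this is ordinary Q-superlinear convergence. The *R-order* is $\liminf_k|\ln e_k|^{1/k}$.

Our first result concerns nondegenerate $C^2$ problems whose reduced Hessian has simple eigenvalues. The least memory $r(j)$ that permits local $j$-step superlinear convergence on all of them satisfies

$$\frac dj-1\leqslant r(j)\leqslant\Big\lceil\frac d{j-2}\Big\rceil+5. \tag{1.6}$$

The lower bound holds for $j\geqslant1$ and the upper bound for $j\geqslant3$. In particular, no rule that retains fewer than $d-1$ vectors is Q-superlinear on this class. On the other hand, the relevant quantity is the product of memory and step count. For example, $O(\sqrt d)$ vectors give $O(\sqrt d)$-step superlinear convergence.

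Our second result concerns all nondegenerate problems with Lipschitz continuous Hessians. For $d\geqslant13$ and $6\leqslant r\leqslant d$, the best R-order $\tau(r)$ of steady local convergence satisfies

$$(r-4)^{1/(63d)}\leqslant\tau(r)\leqslant(8r+32)^{8/d}. \tag{1.7}$$

The classical results describe the two ends of this range. For $m=0$, restarted conjugate gradients use a few vectors and converge $d$-step quadratically [6], while without restarts they can be merely linear [17]. Methods that store a full matrix reach order $1+\Theta((\ln d)/d)$ per evaluation [4, 16]. Between these ends, the standard guarantee for L-BFGS is linear [13]. On quadratics, several limited-memory methods reproduce conjugate gradients whatever their memory [3]. Displacement aggregation [1] recovers full BFGS when the stored steps span the earlier ones. The greedy method of [8] uses directions that need not belong to (1.3). The memory lower bounds of [2, 14] count bits and concern nonsmooth convex or feasibility problems. To our knowledge, neither (1.6) nor (1.7) has appeared in the literature, even for $m=0$.

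Several of our tools are borrowed. The representation of an inverse by a block Krylov basis and a block Hankel matrix comes from exact linear algebra, in particular Eberly et al. [7]; see also [15]. The cyclic refreshing of difference information follows Polak [16]. The Gaussian conditioning in Lemma 5.1 is a standard device for matrix–vector lower bounds [19].

Section 2 gives the linear algebra behind both directions. The algorithms are stated in Sect. 3 and analyzed in Sect. 4. The lower bounds are proved in Sect. 5.

## 2 Subspace Properties

For a matrix $H$ and a subspace $X$, let

$$\mathcal K_t(H,X)=X+HX+\cdots+H^{t-1}X,\qquad \mathcal K_0(H,X)=\{0\}.$$

A matrix or list of vectors in place of $X$ stands for its span. The first lemma shows that $b$ generic vectors generate a Newton step at depth $O(d/b)$.

**Lemma 2.1** *Let $P$ be the orthogonal projector onto a $d$-dimensional subspace $\mathcal T\subset\mathbb R^n$. Let $H=PHP$ be symmetric and positive definite on $\mathcal T$. Let $1\leqslant b\leqslant d$ and $p=\lceil d/b\rceil$. For almost every $Z\in\mathbb R^{n\times b}$ the following hold.*

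*(a) If no eigenvalue of $H|_{\mathcal T}$ has multiplicity above $b$, then the first $d$ columns of $[PZ,HZ,\cdots,H^{p-1}Z]$ form a basis matrix $K$ of $\mathcal T$. Hence*

$$H^+=K(K^THK)^{-1}K^T. \tag{2.1}$$

*(b) Whatever the multiplicities, there is a polynomial $\varphi$ of degree less than $p$ such that*

$$H^+v-\varphi(H)v\in\mathcal K_{2p}(H,PZ)\qquad\text{for all }v\in\mathcal T.$$

*Proof* (a) Order an orthonormal eigenbasis of $\mathcal T$ by eigenvalue. Let the $i$th column of $Z$ be the sum of the eigenvectors whose index is congruent to $i$ modulo $b$. Their eigenvalues are distinct. Their number equals the number of columns of $K$ that this column generates. By the Vandermonde determinant, $K$ is a basis for this $Z$. Thus $\det(K^TK)$ is a nonzero polynomial in $Z$, and it vanishes only on a null set. The argument also applies if $b$ exceeds the dimension.

(b) Fewer than $p$ eigenvalues have multiplicity above $b$. Let $\pi(s)=\prod(1-s/\lambda)=1-s\varphi(s)$, with the product taken over these eigenvalues. Let $\mathcal T_1$ be the sum of the other eigenspaces in $\mathcal T$. Then $\pi(H)$ maps $\mathcal T$ onto $\mathcal T_1$ and is invertible on $\mathcal T_1$. Part (a), applied to $\mathcal T_1$, gives

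$$\mathcal T_1=\mathcal K_p(H,\pi(H)PZ)\subset\mathcal K_{2p}(H,PZ).$$

Finally, $H^+v-\varphi(H)v=\pi(H)H^+v\in\mathcal T_1$. □

For the rest of this section, and in Sect. 5, write $x=(x',x'')\in\mathbb R^d\times\mathbb R^m$ and take $c(x)=x''$. A prime also denotes the projection of a gradient or subspace onto $\mathbb R^d$.

**Lemma 2.2** *Suppose that $g'(x)=Hx'-v$ at the iterates $x_k,\cdots,x_{k+l-1}$ of a subspace method. Then*

$$x'_{k+l}\in x'_k+\mathcal K_l\big(H,\;S'_k+\operatorname{span}\{g'(x_k)\}\big).$$

*Proof* Denote this Krylov space by $\mathcal K_l$. The constraint gradients project to zero, so $G'_k=\mathcal K_1$. Suppose that $i<l$, $G'_{k+i-1}\subset\mathcal K_i$ and $x'_{k+i}-x'_k\in\mathcal K_i$. Then $S'_{k+i}\subset\mathcal K_i$ and

$$g'(x_{k+i})=g'(x_k)+H(x'_{k+i}-x'_k)\in\mathcal K_{i+1}.$$

The claim follows from (1.4) by induction. □

Fix $H_0=\operatorname{diag}(1+1/d,1+2/d,\cdots,2)$. Call a symmetric matrix $H$ *admissible* if $\|H-H_0\|\leqslant1/(4d)$. Admissible matrices form a compact set, and their eigenvalues are simple and lie in $[1,3]$. For a subspace $U\subset\mathbb R^d$ and $t\geqslant1$, define

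$$\sigma_t(H,U,w)=\min\{\operatorname{dist}(\pi(H)w,U):\ \deg\pi\leqslant t,\ \pi(0)=1\}.$$

We use the inequality of Carbery and Wright [5]. It states that if $D$ is a nonzero polynomial of degree at most $N$ and $w$ has a log-concave density, then

$$\Pr\{|D(w)|\leqslant\alpha\}\leqslant CN\big(\alpha/\mathbb E|D(w)|\big)^{1/N} \tag{2.2}$$

with an absolute constant $C$.

**Lemma 2.3** *There are $C,\kappa>0$, depending only on $d$, such that*

$$\Pr\{\sigma_t(H,U,w)\leqslant\gamma\}\leqslant C\gamma^\kappa$$

*for all admissible $H$ and all $\gamma>0$, in each of the following cases:*

*(a) $\dim U+t<d$, and $w$ is uniform on a unit ball of $\mathbb R^d$ whose center has norm at most one;*

*(b) $w$ is standard Gaussian in a subspace $Y$, and $\dim U+2t<\dim Y$.*

*Proof* Let $F(w)$ be the matrix $[w,Hw,\cdots,H^tw]$ with its columns projected onto $U^\perp$. Put $D(w)=\det(F(w)^TF(w))$. We first show that $D$ does not vanish identically on the support of $w$.

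In case (a), let $Q$ have $t+1$ independent columns in $U^\perp$. In an eigenbasis of $H$, the Cauchy–Binet formula gives

$$\det\big(Q^T[w,\cdots,H^tw]\big)=\sum_{|I|=t+1}\det(Q_I)\,V_I\prod_{i\in I}w_i .$$

Here the $V_I$ are Vandermonde determinants of distinct eigenvalues. None of them is zero, and some $\det(Q_I)$ is nonzero. Hence $D\not\equiv0$.

In case (b), $D(w)=0$ means that $\pi(H)w\in U$ for some $\pi$ whose coefficient vector lies on the $t$-dimensional unit sphere. The kernel of $\pi(H)$ has dimension at most $t$. So, for each $\pi$, these $w$ form a subspace of dimension at most $\dim U+t$. Their union is semialgebraic of dimension at most $\dim U+2t$, and it cannot contain $Y$.

Thus $\mathbb ED(w)>0$. This expectation is continuous in $H$, $U$ and the center or the subspace $Y$. By compactness, it is bounded below in terms of $d$ alone.

The number $\sigma_t$ is at least the smallest singular value of $F(w)$, so $D(w)\leqslant C\sigma_t^2\|w\|^{2t}$. Therefore $\sigma_t\leqslant\gamma$ implies $\|w\|>\gamma^{-1/(2t)}$ or $D(w)\leqslant C\gamma$. Markov's inequality and (2.2) finish the proof. □

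## 3 The Algorithms

Where $A(x)$ has full column rank, define

$$P(x)=I-A(x)A(x)^+,\qquad \Phi(x)=P(x)g(x)+(A(x)^+)^Tc(x). \tag{3.1}$$

This is a classical vector field; see Tanabe [20]. Its zeros are the Kuhn–Tucker points, and $\Phi(x_k)\in G_k$. Moreover, $P(x_k)$ maps $G_k$ into itself.

Let $x^*$ be nondegenerate with multiplier $\lambda^*$, and let $W$ be the Hessian of the Lagrangian there. Put $P=P(x^*)$ and $H=PWP$. Since $P(x)g(x)=P(x)(g(x)-A(x)\lambda^*)$, we have

$$J:=D\Phi(x^*)=PW+I-P.$$

This matrix is nonsingular. Direct multiplication shows that

$$-J^{-1}\Phi(y)=\nu_*+H^+v_*,\qquad \nu_*=-(I-P)\Phi(y),\qquad v_*=-P\Phi(y)-PW\nu_*. \tag{3.2}$$

We approximate (3.2) by means of (2.1), without keeping $K$ in the subspace. The entries of $K^THK$ are entries of the small matrices $Z^TH^iZ$. These can be learned slowly and reused. Multiplying by $K^T$ or by $K$ then takes only $p-1$ products with $H$.

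The algorithms keep a *base point* $y$. A *probe along* $s\ne0$ takes the next iterate to be

$$x=y+\theta s,\qquad|\theta|=\|\Phi(y)\|/\|s\|,\qquad \theta s^T\Phi(y)\geqslant0, \tag{3.3}$$

and returns $P(x)[\Phi(x)-\Phi(y)]/\theta$. A probe along $0$ evaluates at $y$ and returns $0$. A *product* with $s$ is a probe along $P(x_k)s$, where $x_k$ is the current iterate. It approximates $Hs$.

The *background task of length $L$* visits the columns of $Z$ cyclically. To each column it applies $L$ successive products. After the $i$th product, it stores $Z^T$ times the result in the corresponding column of a matrix $M_i\in\mathbb R^{b\times b}$. Thus $M_i$ approximates $Z^TH^iZ$. The task may be interrupted and resumed at a later base point.

**Algorithm 3.1**

Step 0 Given $x_1$ and $1\leqslant b\leqslant d$, set $p=\lceil d/b\rceil$ and draw a standard Gaussian $Z\in\mathbb R^{n\times b}$. Evaluate at $y=x_1$. Run the background task of length $2p-1$ once through all columns.

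Step 1 Set $\nu=-(I-P(y))\Phi(y)$. Perform one product of the background task.

Step 2 Probe along $\nu$, call the result $w$, and set $v=-\Phi(y)-\nu-w$.

Step 3 Using $p-1$ successive products, approximate $Z^TH^iv$ for $0\leqslant i<p$. Stack these vectors, and let $\zeta$ consist of the first $d$ entries. Solve $Ma=\zeta$, where $M$ is the leading $d\times d$ part of $(M_{i+l+1})_{i,l=0}^{p-1}$. Pad $a$ with zeros and split it into $a_0,\cdots,a_{p-1}\in\mathbb R^b$.

Step 4 Set $u=Za_{p-1}$. For $i=p-2,\cdots,0$, replace $u$ by $Za_i$ plus the product with $u$.

Step 5 Replace $y$ by $y+\nu+P(x_k)u$, evaluate there, and go to Step 1.

If $\Phi(y)=0$ or an operation is undefined, the iterates stay at the current point. A *cycle* consists of the evaluation at a base point and the probes of Steps 1–4. It has $2p+1$ evaluations.

*Remark 3.1* The algorithm has memory $b+5$. It retains $Z$, $\Phi(y)$, $\nu$, the displacement from $y$, one vector for Steps 2–4 and one for the background task. The matrices $M_i$ hold fewer than $3db$ numbers. The system in Step 3 can be solved from these blocks by conjugate gradients on the normal equations. Total storage is therefore $O(n(b+m))$.

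*Remark 3.2* Definition 1.1 also allows the method to record the vectors produced by the background task and use them in inner products. Then $\zeta$ needs no products, and a cycle has $p+2$ evaluations. We call this the *recording variant*. Its subspaces still have dimension at most $b+5$, but its records take $O(nd)$ storage. It serves to show that the lower bound in (1.6) is asymptotically exact.

The next algorithm allows eigenvalues of any multiplicity.

**Algorithm 3.2** Modify Algorithm 3.1 as follows.

Steps 0–1 Use the background task of length $4p$, and process one whole column in each cycle.

Step 3 Put $\delta=\|\Phi(y)\|$, $\bar v=v/\delta$ and $\bar Z=[Z,\bar v]$. Apply $4p$ successive products to $\bar v$, taking inner products with the columns of $\bar Z$. Together with the $M_i$ and $\|\bar v\|^2$, these approximate the coefficients of the quadratic

$$R(a)=\Big\|\sum_{i=0}^{2p-1}H^{i+1}\bar Za_i-\bar v\Big\|^2,\qquad a_i\in\mathbb R^{b+1}. \tag{3.4}$$

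Call the computed quadratic $\hat R$. Minimize $\hat R(a)+\mu\|a\|^2$, where $\mu=\bar\delta^{2/3}$ and $\bar\delta$ is the largest value of $\|\Phi\|$ at the last $b$ base points.

Step 4 Compute $u\approx\delta\sum_iH^i\bar Za_i$ by the same Horner scheme, using $2p-1$ products.

A cycle now has $10p+1$ evaluations. The background vector is idle during Steps 2–4, so its place can hold $\bar v$. The memory is again $b+5$, and the storage is again $O(n(b+m))$.

## 4 Local Convergence

We use the following assumptions.

- A1 The functions $f$ and $c$ are $C^2$ near a nondegenerate Kuhn–Tucker point $x^*$.
- A2 No eigenvalue of the reduced Hessian has multiplicity above $b$.
- A3 The Hessians of $f$ and of the $h_i$ are Lipschitz continuous near $x^*$.

Fix a matrix $Z$ for which Lemma 2.1 holds. Constants in this section may depend on $Z$ and on the problem. Define

$$\eta(\varepsilon)=\varepsilon+\sup\{\|D\Phi(x)-J\|:\ \|x-x^*\|\leqslant(2+\|J\|)\varepsilon\}.$$

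Under A1, $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Under A3, $\eta(\varepsilon)=O(\varepsilon)$.

**Lemma 4.1** *Suppose that A1 holds and $\varepsilon=\|y-x^*\|>0$ is small. Every iterate $x$ with base point $y$ satisfies*

$$C^{-1}\varepsilon\leqslant\|x-x^*\|\leqslant C\varepsilon. \tag{4.1}$$

*A probe along $s$ returns $PWs+O(\eta(\varepsilon)\|s\|)$, and a product with $s$ returns $Hs+O(\eta(\varepsilon)\|s\|)$.*

*Proof* Since $J$ is nonsingular, $\delta=\|\Phi(y)\|$ is comparable to $\varepsilon$. This gives the upper bound in (4.1). The estimates for probes and products follow by integrating $D\Phi$ along the segment and using $P(x)=P+O(\varepsilon)$.

For the lower bound, write a probe point other than $y$ as $x=y+\delta\hat s$ with $\|\hat s\|=1$. The vector $\hat s$ is within $O(\varepsilon)$ of the range of $P$ or of its kernel. The form $s^TJs$ is positive definite on each of these spaces. By the sign rule in (3.3),

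$$\hat s^TJ(x-x^*)=\hat s^T\Phi(y)+\delta\,\hat s^TJ\hat s+O(\eta(\varepsilon)\varepsilon)\geqslant C^{-1}\varepsilon .$$

This proves (4.1). □

**Theorem 4.1** *Suppose that A1 and A2 hold. For almost every $Z$, there is a neighborhood of $x^*$ from which Algorithm 3.1 converges $(2p+1)$-step superlinearly. The same holds for the recording variant with $p+2$ steps.*

*Proof* Let $\varepsilon_t$ be the error of the $t$th base point, with $\varepsilon_t=\varepsilon_1$ for $t<1$. We may assume that no $\varepsilon_t$ is zero. Suppose inductively that $\varepsilon_1$ is small and that these errors have at least halved in every cycle so far.

There is a fixed $T$ such that all data used in cycle $t$ come from products made in cycles $t-T,\cdots,t$. Put $\eta=\eta(\varepsilon_{t-T})$. Each datum involves a bounded number of products, so Lemma 4.1 gives

$$M=K^THK+O(\eta),\qquad \nu=\nu_*+O(\eta\varepsilon_t),\qquad \zeta=K^Tv_*+O(\eta\varepsilon_t)$$

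in both variants. The matrix $K^THK$ is nonsingular, so $M$ is too, and $a=O(\varepsilon_t)$. By (2.1), Step 4 yields

$$P(x_k)u=Ka+O(\eta\varepsilon_t)=H^+v_*+O(\eta\varepsilon_t).$$

Combining this with (3.2) and $\Phi(y)=J(y-x^*)+O(\eta\varepsilon_t)$, we obtain

$$\varepsilon_{t+1}\leqslant C\eta(\varepsilon_{t-T})\,\varepsilon_t. \tag{4.2}$$

For small $\varepsilon_1$ this closes the induction. It then gives $\varepsilon_{t+1}/\varepsilon_t\to0$. By (4.1), all errors in cycle $t$ are comparable to $\varepsilon_t$. Hence the convergence is steady, and it is superlinear over the length of one cycle. □

**Theorem 4.2** *Suppose that A1 and A3 hold. For almost every $Z$, there is a neighborhood of $x^*$ from which Algorithm 3.2 converges $(10p+1)$-step superlinearly, with R-order at least $(b+1)^{1/(63d)}$.*

*Proof* We use the same induction. Now the oldest data come from cycle $t-b+1$. Their error is $O(\eta)$, where $\eta=\varepsilon_{t-b+1}$, and $\mu$ is comparable to $\eta^{2/3}$.

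In this proof let $\bar v$, $\bar Z$ and $R$ be formed with the exact vector $v_*/\delta$, which is bounded. Then

$$|\hat R(a)-R(a)|\leqslant C\eta(1+\|a\|^2).$$

In particular, $\hat R+\mu\|\cdot\|^2$ is strongly convex for small $\eta$. Let $\hat a$ be its minimizer. By Lemma 2.1(b), there is an $a^*$ of bounded norm with $R(a^*)=0$. Comparison with $a^*$ gives

$$R(\hat a)+\mu\|\hat a\|^2\leqslant C\mu+C\eta\|\hat a\|^2 .$$

Thus $\|\hat a\|=O(1)$ and $R(\hat a)=O(\mu)$. Since $H$ is invertible on the range of $P$, Step 4 gives $P(x_k)u=H^+v_*+O((\sqrt\mu+\eta)\varepsilon_t)$. Therefore

$$\varepsilon_{t+1}\leqslant C\varepsilon_{t-b+1}^{1/3}\,\varepsilon_t. \tag{4.3}$$

This closes the induction, and superlinear convergence follows as before.

With $C$ as in (4.3), the numbers $\beta_t=-\ln(C^3\varepsilon_t)$ are positive and satisfy $\beta_{t+1}\geqslant\beta_t+\beta_{t-b+1}/3$. Let $\vartheta=(b+1)^{1/(3b)}$. Since $\ln(1+b)\leqslant b/\sqrt{1+b}$,

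$$\vartheta^{b-1}(\vartheta-1)\leqslant\vartheta^b\ln\vartheta=\frac{(b+1)^{1/3}\ln(b+1)}{3b}\leqslant\frac13 .$$

By induction, $\beta_t$ is at least a positive multiple of $\vartheta^t$. By (4.1), the R-order is at least $\vartheta^{1/(10p+1)}$. It remains to note that $b(10p+1)\leqslant21d$. □

## 5 Lower Bounds

In this section $c(x)=x''$. Fix a $C^\infty$ function $\chi$ on $\mathbb R^n$ that equals one for $\|x\|\leqslant1/2$ and zero for $\|x\|\geqslant1$. Put

$$f_0(x)=\tfrac12x'^TH_0x'+\tfrac12\|x''\|^2 .$$

Both constructions modify $f_0$ in nested open balls $B_i$, with center $z_{i-1}$ and radius $\rho_i$, where $z_0=0$. We write $\frac12B_i$ for the concentric ball of half the radius.

We take $x_1$ to be standard Gaussian and treat it as part of the seed. Thus "almost surely" means for almost every starting point and almost every value of the method's own seed.

### 5.1 Multistep Superlinear Convergence

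A superlinear sequence jumps over most scales. At a skipped scale we can move the solution without changing the earlier evaluations, and Lemmas 2.2 and 2.3 show that the method then needs more than $j$ steps to respond. A category argument turns this observation into one fixed problem.

**Theorem 5.1** *Suppose that $j(r+1)<d$. For every subspace method with memory $r$, there is a strongly convex $f\in C^2(\mathbb R^n)$, with reduced Hessian $H_0$ at the solution, on which the method almost surely fails to converge $j$-step superlinearly.*

*Proof* **The family of problems.** Let $\mathcal A$ be the set of sequences $a=(a_i)$ in $\mathbb R^d$ with $a_i\to0$ and $\sup\|a_i\|\leqslant\omega_0$, where $\omega_0\leqslant1/8$ is small. It is complete under the metric

$$\sup_i\|a_i-\tilde a_i\|+\sum_{i:\,a_i\ne\tilde a_i}2^{-i}.$$

Set $\rho_i=4^{-i}$, $z_i=z_{i-1}+\rho_i(a_i,0)$ and

$$f_a(x)=f_0(x)-\sum_{i\geqslant1}\rho_i\,\chi\Big(\frac{x-z_{i-1}}{\rho_i}\Big)\,a_i^TH_0(x-z_{i-1})'. \tag{5.1}$$

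The closure of $B_{i+1}$ lies in $\frac12B_i$. The $i$th term and its gradient are $O(\rho_i)$. Its Hessian is $O(\|a_i\|)$ and vanishes outside the shell $B_i\setminus\frac12B_i$. These shells are disjoint, so the series converges in $C^2$. For small $\omega_0$, the function $f_a$ is strongly convex. Its minimizer is $x^*=\lim z_i$, which is feasible, and its reduced Hessian there is $H_0$. If $a_l=0$ for all $l>i$, then

$$g'(x)=H_0(x-x^*)'\qquad\text{on }\tfrac12B_i. \tag{5.2}$$

**Semicontinuity.** By Lemma 2.3(a), choose $\gamma>0$ such that $\sigma_j>\gamma$ with probability at least $1/2$ in that case. Let $N_k(a)$ be the event that $e_1,\cdots,e_k>0$ in the run on $f_a$. Let $V_K(a)$ be the event that there are indices $K\leqslant k<l$ for which $N_{l-1}(a)$ holds and

$$e_l>Ke_k,\qquad\text{or}\qquad l=k+j\ \text{ and }\ e_l>\tfrac\gamma2e_k .$$

A $j$-step superlinear run lies outside $V_K(a)$ for all large $K$.

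Each of these events is witnessed by strict inequalities and by finitely many evaluations at points other than $x^*$. Those points lie outside $B_i$ for large $i$. Changing $a_i,a_{i+1},\cdots$ leaves these evaluations unchanged and moves $x^*$ by at most $\rho_i$. By dominated convergence,

$$\sup\big\{\Pr(V_K(a)\setminus V_K(\tilde a)):\ \tilde a_l=a_l\text{ for }l<i\big\}\to0\qquad(i\to\infty), \tag{5.3}$$

and likewise for $N_k$. Hence the functions $\Pr V_K(a)$ and $\Pr N_k(a)$ are lower semicontinuous on $\mathcal A$. The continuity points of a bounded semicontinuous function on a complete metric space form a residual set. Fix a point $a$ at which all of these countably many functions are continuous.

**The solution is never hit.** Keep a long initial part of $a$. Draw each later $a_i$ independently and uniformly from the ball of radius $\omega_02^{-i}$.

Suppose that $x_k$ is the first iterate equal to $x^*$. For some large $i$, it is then also the $k$th iterate of the run for $(a_1,\cdots,a_{i-1},0,\cdots)$. Given the seed and $a_1,\cdots,a_{i-1}$, that iterate is fixed, whereas $(x^*)'$ has a density. A countable union shows that hitting $x^*$ has probability zero.

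By Fubini's theorem, there are sequences arbitrarily close to $a$ with $\Pr N_k=1$ for all $k$. By continuity, $\Pr N_k(a)=1$ for all $k$.

**Superlinear runs contradict continuity.** Suppose that the run on $f_a$ is $j$-step superlinear with positive probability. Choose $K$ such that it is superlinear and outside $V_K(a)$ with probability $\beta>0$. Take any $\omega\in(0,\omega_0)$ with $(2K+1)\omega<1/2$. Let $D_i$ be the event that the run enters $B_i$ and that its first iterate $x_k$ there satisfies

$$k\geqslant K,\qquad\|x_k-z_{i-1}\|\leqslant\omega\rho_i .$$

On a superlinear run, $|\ln e_k|/k\to\infty$. Each $e_k$ belongs to a bounded number of the intervals $[\omega\rho_i/2,2\rho_i]$. So the indices $i$ whose interval contains some $e_k$ have density zero. Also $\|x^*-z_{i-1}\|=o(\rho_i)$, and the entry times tend to infinity because $x^*$ is never hit. Thus $D_i$ holds for a set of $i$ of density one. Averaging over $i$ gives

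$$\limsup_i\Pr(D_i\setminus V_K(a))\geqslant\beta. \tag{5.4}$$

Let $\tilde a=(a_1,\cdots,a_{i-1},\omega u,0,\cdots)$, with $u$ uniform on the unit ball. Fix a seed in $D_i$ and consider the run on $f_{\tilde a}$. Its entry time $k$, the point $x_k$ and the subspace $S_k$ do not depend on $u$. With errors measured from the new solution, we have $e_k\leqslant2\omega\rho_i$, and all earlier errors are positive.

The vector $w=(x_k-x^*)'/(\omega\rho_i)$ is distributed as in Lemma 2.3(a). The subspace $U=\mathcal K_j(H_0,S'_k)$ satisfies $\dim U+j\leqslant j(r+1)<d$. So $\sigma_j(H_0,U,w)>\gamma$ with probability at least $1/2$.

Assume this inequality, and suppose that $V_K(\tilde a)$ does not occur. We claim that, for $l=0,\cdots,j$,

$$e_{k+l}>\gamma\omega\rho_i\qquad\text{and}\qquad x_{k+l}\in\tfrac12B_i.$$

If the claim holds for smaller $l$, then (5.2) and Lemma 2.2 give the first part. The absence of $V_K(\tilde a)$ gives $e_{k+l}\leqslant Ke_k\leqslant2K\omega\rho_i$, which implies the second. For $l=j$ we obtain $e_{k+j}>\gamma e_k/2$, so $V_K(\tilde a)$ occurs after all.

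By (5.3) and (5.4), there are therefore arbitrarily large $i$, and choices of $u$, with

$$\Pr V_K(\tilde a)\geqslant\Pr V_K(a)+\beta/4 .$$

The distance from $\tilde a$ to $a$ is at most $\omega+o(1)$. Since $\omega$ is arbitrarily small and $\beta$ does not depend on it, this contradicts continuity at $a$. □

*Remark 5.1* The Hessian in Theorem 5.1 is continuous but need not be Hölder continuous. We do not assert the theorem for smoother classes. The next subsection treats Lipschitz continuous Hessians.

### 5.2 The Order of Convergence

Let $d\geqslant13$, and set

$$t=\max\Big\{1,\Big\lfloor\frac d{4r+12}\Big\rfloor\Big\},\qquad N=\Big\lfloor\frac d{4t}\Big\rfloor,\qquad q=Nt .$$

We have $3t+(t-1)r\leqslant d/4$ and $d/(8r+24)\leqslant t\leqslant d/4$. Consequently,

$$2q+3t+(t-1)r+3<d,\qquad q\geqslant d/8,\qquad N\leqslant2r+6. \tag{5.5}$$

Let $E$ be a symmetric $d\times d$ matrix whose upper entries are independent centered Gaussians, with variance one off the diagonal and two on it. Choose $R_0=R_0(d)$ with $\Pr\{\|E\|\leqslant R_0\}\geqslant1/2$, and fix a unit vector $v\in\mathbb R^d$. The following lemma shows that a Hessian known to accuracy $\rho$ allows a gain of at most $\rho^2$ in each round of $t$ evaluations.

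**Lemma 5.1** *Let $\bar H$ be symmetric with $\|\bar H-H_0\|\leqslant1/(8d)$, and put $H=\bar H+\rho E$ and $u=H^{-1}v$. Run a subspace method with memory $r$ on*

$$\tfrac12x'^THx'-v^Tx'+\tfrac12\|x''\|^2,$$

*with seed and initial data independent of $E$. For $\rho\leqslant\rho_0(d)$,*

$$\Pr\Big\{\|E\|\leqslant R_0,\ \min_{k\leqslant q}\|x'_k-u\|<\rho^{2N}/3\Big\}\leqslant C\rho^\kappa,$$

*where $C,\kappa>0$ depend only on $d$.*

*Proof* Consider a round that begins after $s\in\{0,t,\cdots,(N-1)t\}$ evaluations. Let $V$ and $V^+$ be the spans of the $x'_k$ with $k\leqslant s$ and $k\leqslant s+t$, respectively. Let $\Pi$ be the projector onto $V^\perp$.

Condition on the seed and on $Ex'_1,\cdots,Ex'_s$. This fixes $V$, $x_{s+1}$, $S_{s+1}$ and $E-\Pi E\Pi$. The compression $\Pi E\Pi$ remains a Gaussian matrix of the same type on $V^\perp$. Indeed, by rotational invariance, each new direction reveals one row and column of the current compression and leaves the other entries independent.

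Put $\hat H=H-\rho\Pi E\Pi$ and $\hat u=\hat H^{-1}v$, which are fixed by the conditioning. Let $\xi=\Pi\hat u/\|\Pi\hat u\|$. If this is undefined, take any unit vector in $V^\perp$ determined by the conditioning. On $\{\|E\|\leqslant R_0\}$, the identity $\hat u-u=\rho\hat H^{-1}\Pi E\Pi u$ gives, for small $\rho$,

$$|\xi^Tu|\geqslant(1-2\rho R_0)\|\Pi u\|\geqslant\tfrac12\operatorname{dist}(u,V). \tag{5.6}$$

Now define

$$w=(\Pi-\xi\xi^T)E\xi,\qquad H_1=H-\rho(w\xi^T+\xi w^T).$$

The vector $w$ is standard Gaussian in $Y=(V+\operatorname{span}\{\xi\})^\perp$, and it is conditionally independent of $H_1$. Condition on $H_1$ as well. It is admissible whenever $\|E\|\leqslant R_0$.

The range of $H-H_1$ lies in $\operatorname{span}\{\xi,w\}$. So Lemma 2.2 gives $V^+\subset X+\mathcal K_t(H_1,w)$, where

$$X=V+\mathcal K_t(H_1,\{x'_{s+1},v,\xi\})+\mathcal K_{t-1}(H_1,S'_{s+1}).$$

The subspace $U=H_1X+\operatorname{span}\{v,\xi\}$ does not depend on $w$. Moreover,

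$$\dim U\leqslant q+2t+(t-1)r+2,\qquad\dim Y\geqslant d-q+t-1 .$$

By (5.5), $\dim U+2t<\dim Y$. For admissible $H_1$, Lemma 2.3(b) therefore gives $\sigma_t(H_1,U,w)>6\rho$ except with probability $C\rho^\kappa$.

We have $H_1u=v-\rho(w^Tu)\xi-\rho(\xi^Tu)w$. Hence, for every $y\in V^+$, the vector $H_1(y-u)$ belongs to $\pi(H_1)w+U$ for some $\pi$ with $\deg\pi\leqslant t$ and $\pi(0)=\rho\,\xi^Tu$. On $\{\|E\|\leqslant R_0\}$ and outside the exceptional event, (5.6) now yields

$$3\operatorname{dist}(u,V^+)\geqslant6\rho^2|\xi^Tu|\geqslant3\rho^2\operatorname{dist}(u,V).$$

Initially the distance is $\|u\|\geqslant1/3$. A union bound over the $N$ rounds completes the proof. □

**Theorem 5.2** *Let $d\geqslant13$. For every subspace method with memory $r$, there is a strongly convex $f$ with Lipschitz continuous Hessian on which, almost surely, steady convergence implies*

$$\limsup_{k\to\infty}|\ln e_k|^{1/k}\leqslant(8r+32)^{8/d}.$$

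*The reduced Hessian at the solution has simple eigenvalues.*

*Proof* Put $\Lambda=4N+8\leqslant8r+32$, and let $\Gamma$ be a large constant. Independently for each $i\geqslant1$, draw $\beta_i$ uniformly from $[\Gamma\Lambda^i,2\Gamma\Lambda^i]$, and draw $E_i$ as $E$ conditioned on $\|E\|\leqslant R_0$. In this proof, define

$$\rho_i=e^{-\beta_i},\qquad H_i=H_{i-1}+\rho_iE_i,\qquad z_i=z_{i-1}+\rho_i^2(H_i^{-1}v,0),$$

$$f_i(x)=f_{i-1}(x)+\rho_i^3\,(\chi Q_i)\Big(\frac{x-z_{i-1}}{\rho_i}\Big),\qquad Q_i(x)=\tfrac12x'^TE_ix'-v^Tx'.$$

Then $\rho_{i+1}\leqslant\rho_i^{2N+4}$. For large $\Gamma$, we have $\|H_i-H_0\|\leqslant1/(8d)$, and the closure of $B_{i+1}$ lies in $\frac12B_i$. By induction, on $\frac12B_i$,

$$f_i(x)=f_{i-1}(z_{i-1})+\rho_i^4\big(\tfrac12y^TH_iy-v^Ty\big)+\tfrac12\|x''\|^2,\qquad y=\frac{(x-z_{i-1})'}{\rho_i^2}. \tag{5.7}$$

The $i$th correction has $C^2$ norm $O(\rho_i)$. Its third derivatives are bounded uniformly in $i$ and vanish outside $B_i\setminus\frac12B_i$. So $f=\lim f_i$ has a Lipschitz continuous Hessian, and it is strongly convex for large $\Gamma$. Its minimizer $x^*=\lim z_i$ is feasible and satisfies $\|x^*-z_{i-1}\|\leqslant2\rho_i^2$. Its reduced Hessian at $x^*$ is admissible.

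Let $k_i$ be the index of the first iterate in $B_i$. Up to and including that iterate, the run agrees with the run on $f_{i-1}$. We exclude two kinds of events.

First, let $F_i$ be the event that $k_i\leqslant i^2$ and $\|x_{k_i}-z_{i-1}\|>\rho_i/i$. The run on $f_{i-1}$ is independent of $\beta_i$. Each of its first $i^2$ iterates can cause $F_i$ only for $\beta_i$ in an interval of length $\ln i$. Hence

$$\Pr F_i\leqslant \frac{i^2\ln i}{\Gamma\Lambda^i}.$$

Second, let $\tilde F_i$ be the event that $k_{i+1}<k_i+q<\infty$ and that $x_{k_i},\cdots,x_{k_{i+1}}$ all lie in $\frac12B_i$. Condition on the seed, on $\beta_1,\cdots,\beta_i$ and on $E_1,\cdots,E_{i-1}$. Continue the method from time $k_i$ with evaluations of the quadratic (5.7), extended to all of $\mathbb R^n$. After translation and scaling, this continuation is covered by Lemma 5.1.

On $\tilde F_i$, the continuation agrees with the true run through $x_{k_{i+1}}$. At that point,

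$$\|y-H_i^{-1}v\|<\rho_{i+1}/\rho_i^2<\rho_i^{2N}/3 .$$

The conditioning in the law of $E_i$ at most doubles probabilities. Thus $\Pr\tilde F_i\leqslant2C\exp(-\kappa\Gamma\Lambda^i)$.

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Consider such a run, and assume that it converges steadily. Then $k_i\to\infty$. Otherwise some iterate would equal $x^*$, and $\tilde F_i$ would occur for all large $i$.

If $i$ is large and $k_i\leqslant i^2$, then $e_{k_i}\leqslant\rho_i/i+2\rho_i^2$. By (1.5), all later iterates lie in $\frac12B_i$, and therefore $k_{i+1}\geqslant k_i+q$. So $k_{i+1}\geqslant\min\{k_i+q,i^2\}$ for all large $i$, which gives

$$k_i\geqslant qi-O(1).$$

For $k<k_i$ we have $e_k\geqslant\rho_i/2$. Taking $i=k/q+O(1)$, we obtain $|\ln e_k|=O(\Lambda^{k/q})$. The stated bound follows from (5.5). By Fubini's theorem, some fixed realization of $f$ has this property for almost every seed. □

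Say that a method has a given local rate on a class of problems if, for each problem and almost every seed, it has that rate from all starting points in some neighborhood of the solution.

**Corollary 5.1** *In this sense, the bounds (1.6) and (1.7) hold for the classes and parameter ranges stated with them.*

*Proof* Theorem 5.1 gives the lower bound in (1.6). For the upper bound, apply Theorem 4.1 to the recording variant with $b=\lceil d/(j-2)\rceil$. Then $p+2\leqslant j$, and steadiness turns $(p+2)$-step into $j$-step superlinear convergence. The bounds (1.7) follow from Theorem 4.2 with $b=r-5$ and from Theorem 5.2. □

## 6 Conclusion and Future Research

We have determined, up to the gaps in (1.6) and (1.7), what it costs in steady local convergence to limit the subspaces of [11]. On nondegenerate $C^2$ problems with simple reduced spectrum, the memory needed for $j$-step superlinear convergence is $(1+o(1))(n-m)/j$ when $j$ and $(n-m)/j$ both tend to infinity. With Lipschitz continuous Hessians, a method that stores $O(n(r+m))$ numbers attains the best order for memory $r$, up to a constant factor in its logarithm, in the range of (1.7).

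The algorithms are local, and their monomial Krylov bases can be very ill-conditioned. We make no claim about their performance in floating-point arithmetic. A stable version inside a trust-region method is a natural next step. Three theoretical questions also remain: the upper bound in (1.6) for $j\leqslant2$ or for arbitrary multiplicities, the exact constant in (1.7), and whether the lower bounds survive without the steadiness condition (1.5).
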